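\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\owa}{\mathrm{owa}}
\newcommand{\OWA}{\mathrm{OWA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Approximation thresholds for bottleneck problems with the OWA criterion and arbitrary weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with bottleneck problems in which the costs are given by $K$ scenarios and solutions are compared by an Ordered Weighted Average (OWA). We ask how the best approximation ratio attainable in polynomial time depends on the weights, and we answer this question up to a factor of $1+\epsilon$. Let $P$ be the probability that ranking the scenarios at random increases the cumulative weight of no scenario by a factor greater than~$\rho$. If $P\geq K^{-O(1)}$, then a randomized algorithm achieves the ratio $(1+\epsilon)\rho$ whenever feasibility can be tested efficiently. If $P=K^{-\omega(1)}$, then the ratio $(1-\epsilon)\rho$ cannot be achieved for paths, cuts or assignments, under the randomized form of $\mathrm{FPT}\neq\mathrm{W}[1]$. Exact thresholds for several decision criteria follow. For some weights spanning trees turn out to be strictly easier.
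\end{abstract}

\section{Introduction}

Let $E=\{e_1,\dots,e_n\}$ be a set of \emph{elements} with nonnegative costs $c_1,\dots,c_n$, and let $\Phi$ be a nonempty family of subsets of $E$, called \emph{feasible solutions}. The associated \emph{bottleneck problem} is
$$\mathcal{BP}:\;\min_{X\in\Phi}\max_{e_i\in X}c_i.$$
Taking for $\Phi$ the $s$-$t$ paths, $s$-$t$ cuts, perfect matchings or spanning trees of a graph, we obtain \textsc{Bottleneck Path}, \textsc{Cut}, \textsc{Assignment} and \textsc{Spanning Tree}. The \emph{feasibility problem} $\mathcal{FBP}$ is to find a member of $\Phi$ inside a given set $E'\subseteq E$, or to report that none exists. It is easy in all four cases.

Uncertain costs are often described by a list of $K$ \emph{scenarios}, so that each solution has $K$ bottleneck costs. Kasperski and Zieli\'nski~\cite{KZ13} proposed to aggregate them with Yager's OWA operator~\cite{Y88}, which gives weight $w_j$ to the $j$th largest cost. They solved the resulting problem for constant $K$, for the Hurwicz criterion, and for the $k$th largest cost when $k$ or $K-k$ is constant. They also obtained the ratio $1/w_k$ when the first positive weight $w_k$ is in such a position. For the four network problems they proved that the average admits no approximation scheme, and that the median and certain nondecreasing weights admit no finite ratio, unless P=NP. More recently, Friemel et al.~\cite{FHKS26} studied the sum of $K$ bottlenecks for matchings. They gave a $K/d$-approximation for fixed $d$ and an approximation scheme parameterized by $K$, and they showed that the ratio $K^{1/(\log\log K)^{O(1)}}$ is NP-hard to achieve. To our knowledge, $1/w_k$ has remained the only polynomial-time guarantee for general weights.

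Each of these lower bounds concerns weights that suit a particular reduction. A decision maker, however, comes with weights of his or her own. We therefore ask: \emph{given the weights, what is the best ratio achievable in polynomial time?} The answer is that one should guess at random how an optimal solution ranks the scenarios. An explicit quantity $H(\pmb w,\rho)$ measures how unlikely such a guess is to be accurate enough for the ratio~$\rho$. Up to a factor of $1+\epsilon$, this ratio is achievable if $H=O(\log K)$ (Theorem~\ref{thmalg}). For paths, cuts and assignments it is not achievable if $H/\log K\to\infty$, under a standard hypothesis of parameterized complexity (Theorem~\ref{thmhard}). The weights need not be monotone. For example, when the maximum, the minimum and the average are mixed with coefficients $\alpha>0$, $\beta$ and $1-\alpha-\beta$, the threshold is exactly $(1-\beta)/\alpha$.

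Several of our tools are borrowed. Covering an unknown set by a larger random set is the approximate brute force of Esmer et al.~\cite{EKMNS22}. Enumerating rounded cost profiles at logarithmically many ranks is familiar from ordered optimization~\cite{CS19}. The reduction starts from the hashing construction of Marx~\cite{M13}, used with a polynomial gap as in Guruswami et al.~\cite{GLRZ26}. Replacing variables by sets, few of which fit into any small set, follows Umans' use of dispersers~\cite{U99}. What is new is the quantity $H$, together with an algorithm and a distribution of multi-level cost vectors that match each other for arbitrary weights.

\section{Problem formulation}

Write $[K]=\{1,\dots,K\}$, where $K\geq 2$, and let $c_{ij}\geq0$ be the rational cost of $e_i$ under scenario $j\in[K]$. Scenarios may coincide. (In the network problems they can be made distinct by adding a useless edge.) The \emph{cost vector} of $e_i$ is $(c_{i1},\dots,c_{iK})$. The cost vector $\pmb F(X)$ of a solution $X$ is the coordinatewise maximum of the cost vectors of its elements.

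Let $\pmb w=(w_1,\dots,w_K)$ be nonnegative rational weights with sum~1. For a vector $\pmb y$ with sorted entries $y_{(1)}\geq\dots\geq y_{(K)}$, put $\owa(\pmb y)=\sum_j w_jy_{(j)}$. This function is nondecreasing in each coordinate. With $\OWA(X)=\owa(\pmb F(X))$, our problem is
$$\textsc{Min-Owa}~\mathcal{BP}:\;\OPT=\min_{X\in\Phi}\OWA(X).$$
Define the \emph{cumulative weights} $W(j)=w_1+\dots+w_j$, with $W(0)=0$. If $A_1\subseteq A_2\subseteq\dots\subseteq[K]$, then one permutation sorts all the indicator vectors $\one_{A_j}$. Hence, for all $\delta_j\geq0$,
\begin{equation}\label{chain}
\owa\Big(\sum_j\delta_j\one_{A_j}\Big)=\sum_j\delta_jW(|A_j|).
\end{equation}

A \emph{tolerance} is a nondecreasing map $\tau:[K]\to[K]$ with $\tau(j)\geq j$. A permutation $\pi$ of $[K]$ \emph{respects} $\tau$ if $\pi(j)\leq\tau(j)$ for all $j$. Choosing $\pi(1),\pi(2),\dots$ in turn, we see that a uniformly random permutation respects $\tau$ with probability $e^{-H(\tau)}$, where
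\begin{equation}\label{defH}
H(\tau)=\sum_{j\in[K]}\ln\frac{K-j+1}{\tau(j)-j+1}.
\end{equation}
For $\rho\geq1$ we define
$$\tau_\rho(j)=\max\{t\in[K]:W(t)\leq\rho W(j)\},\qquad H(\pmb w,\rho)=H(\tau_\rho).$$
For instance, $H(\pmb w,1/w_1)=0$ if $w_1>0$, and $H(\pmb w,1)\leq\ln K$ for the Hurwicz criterion. For the $k$th largest cost, $H(\pmb w,\rho)=\ln\binom K{k-1}$ for every $\rho$.

A permutation respecting $\tau$ maps $[j]$ into $[\tau(j)]$. With $d=K-\tau(j)$, the latter event has probability $\binom{\tau(j)}j/\binom Kj=\binom{K-j}d/\binom Kd$. Bounding each of these quotients gives
\begin{equation}\label{basic}
H(\tau)\geq j\ln\frac K{\tau(j)}\geq\frac{jd}K,\qquad e^{-H(\tau)}\leq\Big(1-\frac jK\Big)^d.
\end{equation}

A \emph{weight distribution} specifies a vector $\pmb w$ for each $K$, and asymptotic notation refers to $K\to\infty$. Weight distributions and ratios $\rho=\rho(K)$ are assumed to be computable in time polynomial in $K$. We call a problem \emph{approximable within $r$} if a randomized polynomial-time algorithm returns a feasible $X$ which satisfies $\OWA(X)\leq r\cdot\OPT$ with probability at least $2/3$. The negative results rest on the following assumption.

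\medskip
\noindent\textbf{Hypothesis (C).} \emph{There is no function $f$ such that a bounded-error randomized algorithm decides in time $f(k)N^{O(1)}$ whether a graph with $N$ vertices has a clique of size $k$.}
\medskip

This is the randomized form of $\mathrm{FPT}\neq\mathrm W[1]$. It follows from the randomized Exponential Time Hypothesis (see~\cite{CHKX06}).

\section{Approximable cases}

We first show that a tolerance can be rounded to one with few values.

\begin{lem}\label{lemround}
Given a tolerance $\tau$, one can compute in polynomial time a tolerance $\tau'\leq\tau$ which takes $O(H(\tau)+\log K)$ distinct values and satisfies $H(\tau')\leq4H(\tau)$.
\end{lem}
\begin{proof}
Let $h=\lceil H(\tau)/\ln2\rceil$ and $d_j=K-\tau(j)$. By~(\ref{basic}), $jd_j\leq Kh$. Call $j$ a \emph{middle} index if $8h<j\leq K/2$ and $d_j>0$. Put
$$B=\{\tau(j):j\text{ is not middle}\}\cup\{K-2^i:i\geq 0,\ 2^i<K\},\qquad\tau'(j)=\max\{b\in B:b\leq\tau(j)\}.$$
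If $j$ is not middle, then $\tau'(j)=\tau(j)$, and $j\leq8h$ or $d_j\leq2h$. Thus $|B|\leq10h+1+\lceil\log_2K\rceil$.

If $j$ is middle, then $d_j<K/8$. The interval $[d_j,2d_j)$ contains a power of two, so $\tau'(j)$ is well defined and $K-\tau'(j)<2d_j<K/4$. In particular $\tau'(j)\geq j$, and so $\tau'$ is a tolerance. For a middle $j$, the $j$th terms of $H(\tau)$ and $H(\tau')$ are $-\ln(1-u)$ and $-\ln(1-u')$, where $u=d_j/(K-j+1)$ and $u'\leq\min\{2u,1/2\}$. The claim follows from $-\ln(1-u')\leq2u'\leq4u\leq-4\ln(1-u)$.
\end{proof}

\begin{thm}\label{thmalg}
Let $\pmb w$, $\rho\geq1$ and $\epsilon\in(0,1]$ be given, and let $H=H(\pmb w,\rho)$. A solution $X$ with $\OWA(X)\leq(1+\epsilon)\rho\cdot\OPT$ can be found with probability at least $2/3$. The running time and the number of calls to $\mathcal{FBP}$ are bounded by $(Ke^H)^{O(\log(2/\epsilon))}$ times a polynomial in the input size.
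\end{thm}
\begin{proof}
Apply Lemma~\ref{lemround} to $\tau_\rho$. Let $B$ be the set of values of $\tau'$ and let $q=|B|$. We may assume that some cost is positive. Let $c_{\max}$ be the largest cost, and let $\mu$ be the product of the smallest positive cost and the smallest positive weight. Either $\OPT=0$ or $\mu\leq\OPT\leq c_{\max}$. So the set $\mathcal V=\{0\}\cup\{2^i\mu:i\geq0,\ 2^i\mu\leq c_{\max}\}$, which has polynomial size, contains a number $V$ with $V\leq\OPT\leq2V$.

The algorithm draws $\lceil2e^{4H}\rceil$ independent random permutations $\pi$. For each of them it enumerates all $V\in\mathcal V$ and all nonnegative integer vectors $(a_b)_{b\in B}$ with sum at most $(2/\epsilon+1)q$. It sets $\eta=\epsilon\rho V/q$ and
$$z_b=\begin{cases}a_b\eta/W(b)&\text{if }W(b)>0,\\c_{\max}&\text{if }W(b)=0,\end{cases}
\qquad\pmb y=\sum_{b\in B}z_b\one_{\{i:\,\pi(i)\leq b\}}.$$
It then solves $\mathcal{FBP}$ on the elements whose cost vectors are at most $\pmb y$. The output is the best solution found, or any feasible solution if none was found. There are at most $(e(2/\epsilon+2))^q$ vectors $(a_b)$, and $q=O(H+\log K)$. This gives the time bound.

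For the analysis, number the scenarios so that an optimal solution $X^*$ has costs $x_1\geq\dots\geq x_K$. Put $\delta_j=x_j-x_{j+1}$, where $x_{K+1}=0$. By~(\ref{chain}), $\OPT=\sum_j\delta_jW(j)$. With probability at least $1-e^{-2}$, one of the permutations drawn respects $\tau'$. Fix such a $\pi$ and let $z^*_b=\sum_{j:\tau'(j)=b}\delta_j$. Since $\tau'(j)\geq\tau'(i)\geq\pi(i)$ for $j\geq i$, and since $\tau'\leq\tau_\rho$, we have
\begin{equation}\label{zstar}
\sum_{b\geq\pi(i)}z^*_b\geq x_i\quad(i\in[K]),\qquad\sum_{b\in B}z^*_bW(b)=\sum_j\delta_jW(\tau'(j))\leq\rho\cdot\OPT.
\end{equation}
Take $V$ with $V\leq\OPT\leq2V$. Let $a_b=\lceil z^*_bW(b)/\eta\rceil$ if $V>0$, and $a_b=0$ if $V=0$. By the second part of~(\ref{zstar}), this vector is enumerated and $z_b\geq z^*_b$ for all $b$. By the first part, $\pmb F(X^*)\leq\pmb y$. The corresponding call to $\mathcal{FBP}$ therefore returns some $X$, and~(\ref{chain}) yields
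$$\OWA(X)\leq\owa(\pmb y)=\sum_{b\in B}z_bW(b)\leq\rho\cdot\OPT+q\eta\leq(1+\epsilon)\rho\cdot\OPT.$$
\end{proof}

\begin{cor}\label{coralg}
If $\mathcal{FBP}$ is polynomially solvable and $H(\pmb w,\rho)=O(\log K)$, then \textsc{Min-Owa}~$\mathcal{BP}$ is approximable within $(1+\epsilon)\rho$ for every fixed $\epsilon>0$.
\end{cor}

\section{Hard cases}

In this section we show that Corollary~\ref{coralg} is best possible. Three lemmas are needed. The first is a version of Marx's construction~\cite{M13}, and we include its proof for completeness. A set $U$ of variables \emph{satisfies} a monotone formula if the formula holds when exactly the variables in $U$ are true.

\begin{lem}\label{lemmarx}
Given a simple graph $G$ on $[N]$, where $N\geq 2$, and integers $k,L\geq2$, one can construct in time $(L\log N)^{O(k)}N^{O(1)}$ a monotone formula $\psi$ on the vertices of $G$ with the following properties. Every $k$-clique satisfies $\psi$. If $G$ has no $k$-clique, then no set of at most $L$ vertices satisfies $\psi$.
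\end{lem}
\begin{proof}
Let $p$ range over the first $L^2\lceil\log_2N\rceil$ primes, each of which is $(L\log N)^{O(1)}$. Define
$$\psi=\bigwedge_p\;\bigvee_{(b_1,\dots,b_k)\in\mathbb Z_p^k}\;\bigwedge_{1\leq i<j\leq k}\;\bigvee_{\substack{u,v\text{ adjacent}\\u\equiv b_i,\ v\equiv b_j\ (\mathrm{mod}\ p)}}(u\wedge v).$$
A $k$-clique satisfies $\psi$, because we can take the residues of its vertices for $b_1,\dots,b_k$.

Conversely, let $U$ satisfy $\psi$, with $|U|\leq L$. The product of the differences $u-v$ over all pairs $u>v$ in $U$ is less than $N^{L^2}$, so one of our primes $p$ does not divide it. Consider a term $(b_1,\dots,b_k)$ satisfied for this $p$. Each $b_i$ is the residue of exactly one $v_i\in U$. The vertices $v_1,\dots,v_k$ are therefore pairwise adjacent and form a $k$-clique.
\end{proof}

In the next two lemmas, $K\geq128$ and
$$J=K-64,\qquad m_j=\frac K{K-j+1},\qquad M_j=m_1+\dots+m_j\geq j.$$

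\begin{lem}\label{lemcoupon}
Draw elements of $[K]$ independently and uniformly. With probability at least $3/4$, for all $j\in[J]$ simultaneously, the first $\lfloor M_j/2\rfloor$ draws contain at most $j$ distinct elements.
\end{lem}
\begin{proof}
Let $t_j$ be the draw at which the $j$th distinct element appears. It suffices to show that $t_j\geq M_j/2$. For $j\leq K/2$ this always holds, as $t_j\geq j$ and $M_j\leq2j$.

The increments $t_j-t_{j-1}$, with $t_0=0$, are independent geometric variables with means $m_j$ and variances at most $m_j^2$. Hence the variance of $t_J$ is at most $K^2\sum_{a\geq65}a^{-2}\leq K^2/64$. By Kolmogorov's maximal inequality, with probability at least $3/4$ we have $t_j>M_j-K/4$ for all $j\in[J]$. For $j>K/2$ the right-hand side is at least $M_j/2$.
\end{proof}

The reduction uses independent draws, whereas $H$ is defined by permutations. The next lemma connects the two. For a tolerance $\tau$, put
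$$\lambda_j=\ln\frac K{\tau(j)},\qquad\widetilde H(\tau)=\sum_{j\in[J]}m_j\lambda_j.$$

\begin{lem}\label{lemcompare}
Fix an integer $c\geq22$. If $K$ is large enough, then every tolerance with $\widetilde H(\tau)\leq c\ln K$ satisfies $H(\tau)\leq10c\ln K$.
\end{lem}
\begin{proof}
The $\lambda_j$ are nonnegative and nonincreasing, so $M_j\lambda_j\leq c\ln K$ for $j\in[J]$. Let $h_j\leq\ln K$ be the $j$th term of~(\ref{defH}), and write $a=K-j+1$. The indices with $j\leq2c$ or $a\leq3c$ contribute at most $5c\ln K$. All other indices belong to $[J]$, and we split them into two groups.

Suppose that $2c<j\leq3c\ln K$. Since $M_j\geq j$, we get $\lambda_j\leq\frac12\ln K$. So $\tau(j)\geq\sqrt K\geq2j$ for large $K$, and $h_j\leq\ln(2K/\tau(j))\leq m_j\lambda_j+1$.

Suppose that $j>3c\ln K$ and $a>3c$. We have $h_j=-\ln(1-u)$, where $u=(K-\tau(j))/a\leq m_j\lambda_j$. Also $M_j=K\sum_{i=a}^K1/i\geq K\ln((K+1)/a)$, which gives
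$$u\leq\frac{K\lambda_j}a\leq\frac{c\ln K}{\varphi(a)},\qquad\text{where }\varphi(a)=a\ln\frac{K+1}a.$$
The number $a$ lies in the interval $[3c,\,K+1-3c\ln K]$. The function $\varphi$ is concave and equals $(3c-o(1))\ln K$ at both ends of this interval. Thus $u\leq1/2$ for large $K$, and $h_j\leq2u\leq2m_j\lambda_j$.

Summing over all indices, $H(\tau)\leq5c\ln K+3c\ln K+2\widetilde H(\tau)\leq10c\ln K$.
\end{proof}

\begin{thm}\label{thmhard}
Assume Hypothesis~(C), and let $\mathcal{BP}$ be \textsc{Bottleneck Path}, \textsc{Cut} or \textsc{Assignment}. If a weight distribution and a ratio $\rho\geq1$ satisfy $H(\pmb w,\rho)/\log K\to\infty$, then \textsc{Min-Owa}~$\mathcal{BP}$ with these weights is not approximable within $(1-\epsilon)\rho$ for any fixed $\epsilon\in(0,1)$. For paths and cuts this holds in series-parallel graphs.
\end{thm}
\begin{proof}
Suppose that such an algorithm exists. We may take $\epsilon$ rational. Let $G$ be a graph on $[N]$ and let $2\leq k\leq N$. We will decide whether $G$ has a $k$-clique, using $K=\lceil N^{1/k}\rceil$ scenarios.

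\emph{Parameters.} Let $\tau=\tau_\rho$. For $j\in[J]$ put $r_j=\lfloor M_j/(2k)\rfloor$ and $\Delta_j=r_j-r_{j-1}$, where $r_0=0$. Each $\lambda_j$ is either $0$ or at least $1/K$. So we can compute in polynomial time rational numbers $g_j$ such that
$$\Delta_j\lambda_j/2\leq g_j\leq\Delta_j\lambda_j.$$
Let $S=\sum_{j\in[J]}g_j$. Summation by parts, with $\lambda_{J+1}$ replaced by $0$, gives
$$2S\geq\sum_{j\in[J]}r_j(\lambda_j-\lambda_{j+1})\geq\sum_{j\in[J]}\Big(\frac{M_j}{2k}-1\Big)(\lambda_j-\lambda_{j+1})\geq\frac{\widetilde H(\tau)}{2k}-\ln K.$$
By Lemma~\ref{lemcompare}, $\widetilde H(\tau)/\ln K\to\infty$. Hence, for each $k$, the condition
\begin{equation}\label{large}
K\geq128\quad\text{and}\quad\epsilon S\geq(k+1)\lceil\log_2K\rceil
\end{equation}
holds for all but finitely many $K$. We test it. If it fails, then $N\leq K^k$ is bounded by a function of $k$, and we search for the clique exhaustively. From now on we assume~(\ref{large}).

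\emph{Cost vectors.} For $j\in[J]$ define $\delta_j=\rho g_j/W(\tau(j)+1)$ if $\tau(j)<K$, and $\delta_j=0$ otherwise. In the first case $W(\tau(j)+1)>\rho W(j)\geq0$. So $\delta_j$ is well defined, and
\begin{equation}\label{delta}
\delta_jW(j)\leq g_j,\qquad\delta_jW(t)\geq\rho g_j\quad\text{whenever }\tau(j)<t\leq K.
\end{equation}
Let $x_j=\delta_j+\dots+\delta_J$ and $D=\{x_1,\dots,x_J,0\}$. For each vertex $v$ of $G$ we draw $r_J$ elements of $[K]$, all draws being uniform and independent. Let $A_{v,j}$ be the set of the first $r_j$ draws of $v$, and put
$$\pmb Z_v=\sum_{j\in[J]}\delta_j\one_{A_{v,j}}.$$
The sets $A_{v,j}$ increase with $j$. Therefore $\pmb Z_v\in D^K$, and $\pmb Z_v$ is at least $x_j$ on $A_{v,j}$.

\emph{The network.} Take $\psi$ from Lemma~\ref{lemmarx} with $L=2K$ and simplify away its empty disjunctions. If $\psi$ becomes the constant false, then $G$ has no $k$-clique. Otherwise we build a graph whose edges are labelled by vertices of $G$, so that a set $U$ satisfies $\psi$ if and only if some feasible solution has all its labels in~$U$.

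For paths, an occurrence of $v$ in $\psi$ becomes an arc labelled $v$. Conjunctions become series compositions and disjunctions become parallel compositions. For cuts the two compositions are exchanged. In both cases the required property follows by induction on the formula. For assignments we start from the acyclic network built for paths. We create a node $a'$ for each node $a\neq t$ and a node $a''$ for each node $a\neq s$. An arc $(a,b)$ becomes an edge $a'b''$ with the same label, and each inner node $a$ gives an unlabelled edge $a'a''$. As the network is acyclic, perfect matchings correspond exactly to $s$-$t$ paths.

Elements labelled $v$ receive the cost vector $\pmb Z_v$, and unlabelled elements receive the zero vector. Since $K^k\leq2^kN$ and $(\log N)^{O(k)}\leq k^{O(k)}N$, the construction takes time $k^{O(k)}N^{O(1)}$.

\emph{Suppose that $G$ has a $k$-clique $U$.} Let $A_j=\bigcup_{v\in U}A_{v,j}$, and interleave the draws of the $k$ vertices of $U$ into one sequence. Then $A_j$ is the set of its first $kr_j\leq\lfloor M_j/2\rfloor$ terms. By Lemma~\ref{lemcoupon}, with probability at least $3/4$ we have $|A_j|\leq j$ for all $j\in[J]$. Some solution $X$ has all its labels in $U$, and so $\pmb F(X)\leq\sum_j\delta_j\one_{A_j}$. In this event~(\ref{chain}) and~(\ref{delta}) give
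$$\OPT\leq\sum_{j\in[J]}\delta_jW(j)\leq S.$$

\emph{Suppose that $G$ has no $k$-clique.} Call $\pmb y\in D^K$ \emph{cheap} if $\owa(\pmb y)\leq(1-\epsilon)\rho S$. Fix a cheap $\pmb y$ and put
$$Y_j=\{i\in[K]:y_i\geq x_j\},\qquad I=\{j\in[J]:|Y_j|\leq\tau(j)\}.$$
The sets $Y_j$ are nested and $\pmb y=\sum_j\delta_j\one_{Y_j}$. By~(\ref{chain}) and~(\ref{delta}), $\owa(\pmb y)\geq\rho\sum_{j\in[J]\setminus I}g_j$. It follows that $\sum_{j\in I}g_j\geq\epsilon S$.

The inequality $\pmb Z_v\leq\pmb y$ requires, for each $j$, that the draws of $v$ numbered $r_{j-1}+1,\dots,r_j$ fall into $Y_j$. Using~(\ref{large}), we obtain
$$\Pr[\pmb Z_v\leq\pmb y]\leq\prod_{j\in I}\Big(\frac{\tau(j)}K\Big)^{\Delta_j}=\exp\Big(-\sum_{j\in I}\Delta_j\lambda_j\Big)\leq e^{-\epsilon S}\leq K^{-k-1}.$$
There are at most $K^K$ cheap vectors, and the $N\leq K^k$ vectors $\pmb Z_v$ are independent. So the probability that some cheap vector dominates $\pmb Z_v$ for $2K$ different vertices $v$ is at most
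$$K^K\big(NK^{-k-1}\big)^{2K}\leq K^{-K}.$$
By Lemma~\ref{lemmarx}, every feasible $X$ carries more than $2K$ distinct labels $v$, and $\pmb F(X)\in D^K$ dominates $\pmb Z_v$ for each of them. Hence $\OPT>(1-\epsilon)\rho S$ with probability at least $1-K^{-K}$.

We now run the approximation algorithm three times, and accept if it returns a solution of value at most $(1-\epsilon)\rho S$. A graph with a $k$-clique is accepted with probability at least $\frac34\cdot\frac{26}{27}>\frac23$. Any other graph is accepted with probability at most $K^{-K}$. This contradicts Hypothesis~(C).
\end{proof}

Corollary~\ref{coralg} and Theorem~\ref{thmhard} leave out only the case in which $H/\log K$ is unbounded, but bounded along a subsequence. The following restatement applies to all weight distributions. Let $\rho_c(\pmb w)$ be the least $\rho\geq1$ with $H(\pmb w,\rho)\leq c\ln K$, or $\infty$ if there is none. When finite, it is $1$ or one of the quotients $W(t)/W(j)$, so it is easy to compute.

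\begin{cor}
Assume Hypothesis~(C), and let $\mathcal{BP}$ be as in Theorem~\ref{thmhard}. Fix a weight distribution and a rational $\epsilon\in(0,1)$. For each integer $c\geq1$ the problem is approximable within $(1+\epsilon)\rho_c(\pmb w)$. If it is approximable within $r\geq 1$, then there is $c$ such that $r\geq(1-\epsilon)\rho_c(\pmb w)$ for infinitely many~$K$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thmalg} with $\rho=\rho_c(\pmb w)$, and Theorem~\ref{thmhard} with $\rho=r/(1-\epsilon)$.
\end{proof}

One should not expect NP-hardness throughout the range of Theorem~\ref{thmhard}. When $H=\Theta(\log^2K)$, for example, the algorithm of Theorem~\ref{thmalg} runs in quasi-polynomial time.

\section{Particular weight distributions}

In this section we assume Hypothesis~(C) and, unless stated otherwise, $\mathcal{BP}$ is \textsc{Bottleneck Path}, \textsc{Cut} or \textsc{Assignment}. The \emph{threshold} of a weight distribution is the infimum of the constants $r\geq1$ within which the problem is approximable. It is $\infty$ if there is no such constant.

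We begin by determining which weights admit an approximation scheme or a constant ratio. For $K\geq2c$ let $\Lambda_c=W(K-c)/W(c)$, where $0/0=1$ and $x/0=\infty$ for $x>0$. This quotient is nonincreasing in $c$.

\begin{cor}\label{corlambda}
Suppose that $\lim_{K\to\infty}\Lambda_c\in[1,\infty]$ exists for each $c$, and let $\Lambda$ be the infimum of these limits. Then the threshold lies between $\Lambda^{1/3}$ and $\Lambda$. In particular, a randomized polynomial-time approximation scheme exists if and only if $\Lambda=1$, and a constant ratio is achievable if and only if $\Lambda<\infty$.
\end{cor}
\begin{proof}
If $\rho\geq\Lambda_c$, then every permutation fixing the first $c$ and the last $c$ indices respects $\tau_\rho$. So $H(\pmb w,\rho)\leq2c\ln K$, and Corollary~\ref{coralg} gives the upper bound.

Now let $H(\pmb w,\rho)\leq c\ln K$, where $c$ is a positive integer and $K$ is large. Put $j_1=\tau_\rho(4c)$, $j_2=\tau_\rho(j_1)$ and $j_3=\tau_\rho(j_2)$. The three bounds in~(\ref{basic}) give, in turn,
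$$j_1\geq K^{3/4},\qquad K-j_2\leq cK^{1/4}\ln K\leq\sqrt K,\qquad K-j_3\leq2c.$$
Hence $W(K-4c)\leq W(j_3)\leq\rho^3W(4c)$, that is, $\Lambda_{4c}\leq\rho^3$. For a constant $\rho<\Lambda^{1/3}$ we conclude that $H(\pmb w,\rho)/\ln K\to\infty$, and Theorem~\ref{thmhard} applies.
\end{proof}

For example, weights proportional to the first $K$ terms of a convergent positive series, such as $2^{-j}$ or $j^{-2}$, have $\Lambda=1$.

A standard way to define weights for all $K$ at once is by a \emph{quantifier}~\cite{Y96}. This is a nondecreasing function $Q$ on $[0,1]$ with $Q(0)=0$ and $Q(1)=1$, and one sets $W(j)=Q(j/K)$. Only the one-sided limits of $Q$ at the two endpoints turn out to matter.

\begin{cor}\label{corquant}
If the weights are given by a quantifier with $Q(1^-)>0$, then the threshold equals $Q(1^-)/Q(0^+)$. In particular, it equals $(1-\beta)/\alpha$ for the convex combination of the maximum, the minimum and the average with coefficients $\alpha>0$, $\beta$ and $1-\alpha-\beta$.
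\end{cor}
\begin{proof}
Here $\Lambda=Q(1^-)/Q(0^+)$, which gives the upper bound. For a constant $1\leq\rho<\Lambda$, choose $\eta\in(0,1/2)$ with $Q(1-\eta)>\rho Q(\eta)$. Then $\tau_\rho(\lfloor\eta K\rfloor)<(1-\eta)K$, and~(\ref{basic}) gives $H(\pmb w,\rho)=\Omega(K)$. The convex combination has $Q(x)=\alpha+(1-\alpha-\beta)x$ for $0<x<1$.
\end{proof}

Thus, for a mixture of the maximum and the average, the simple $1/w_1$-approximation of~\cite{KZ13} is asymptotically optimal. For other weights the threshold depends on their positions in a less obvious way.

\begin{cor}\label{corthree}
Fix rational $a,b\in(0,1)$, and place weight $1/3$ at each of the positions $1$, $j_1=\lceil K^a\rceil$ and $j_2=K-\lceil K^b\rceil$ (for large $K$). The threshold equals $2$ if $a+b\leq1$, and $3$ if $a+b>1$.
\end{cor}
\begin{proof}
For $\rho<2$ we have $\tau_\rho(j_1-1)=j_1-1$, so $H=\Omega(K^a)$ by~(\ref{basic}). For $2\leq\rho<3$ we have $\tau_\rho(j)=j_2-1$ if $j<j_1$, and $\tau_\rho(j)=K$ otherwise. The sum~(\ref{defH}) then has $j_1-1$ nonzero terms, each $\Theta(K^{b-1})$, so $H=\Theta(K^{a+b-1})$. For $\rho=3$ we have $H=0$.
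\end{proof}

Unbounded ratios can be read off from $H$ in the same way.

\begin{cor}\label{corgrow}
Let $\rho^*=\ln K$ for weights proportional to $1/j$. Let $\rho^*=\ell\ln(eK/\ell)/\ln K$ for the mean of the $\ell=\ell(K)$ largest costs. In both cases the problem is approximable within $O(\rho^*)$, but not within $o(\rho^*)$.
\end{cor}
\begin{proof}
In the first case $1/w_1=O(\log K)$. If $\rho=o(\log K)$, then for each fixed $j$ we have $W(\tau_\rho(j))=o(1)$, which means that $\tau_\rho(j)=K^{o(1)}$. By~(\ref{basic}), $H\geq(j-o(1))\ln K$ for every $j$.

In the second case it suffices to consider integers $\rho\geq2$. Put $u=\ell/\rho$. Then $\tau_\rho(j)=\rho j$ for $j<u$, and $\tau_\rho(j)=K$ otherwise. For $j<u$, the $j$th term of~(\ref{defH}) lies between $\ln(K/(\rho j))$ and $\ln(2K/(\rho j))$. Comparing the sums with integrals, we get
$$u\ln(eK/\ell)-\ln(eK)\leq H(\pmb w,\rho)\leq u\ln(2eK/\ell).$$
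So $H=O(\log K)$ for $\rho\geq\rho^*$, and $H/\log K\to\infty$ for $\rho=o(\rho^*)$.
\end{proof}

The case $\ell=K$ is the average, whose approximability was left open in~\cite{KZ13}.

All the lower bounds of~\cite{KZ13} hold for spanning trees as well as for paths. Theorem~\ref{thmhard} does not extend in this way, as we now show.

\begin{thm}\label{thmtree}
Fix an integer $R\geq2$. For $K\geq16$ let $a=\lceil\log_2\log_2K\rceil$ and $b=\lceil\sqrt K\rceil$. Let $W(j)$ equal $1/R^2$ for $1\leq j\leq a$, $1/R$ for $a<j\leq b$, and $1$ for $j>b$. The threshold for paths, cuts and assignments is $R^2$, whereas \textsc{Min-Owa Bottleneck Spanning Tree} is approximable within~$R$.
\end{thm}
\begin{proof}
We have $H(\pmb w,R^2)=0$. For $\rho<R^2$ we have $\tau_\rho(a)\leq b$, so $H\geq a\ln(K/b)=\omega(\log K)$. This proves the first claim.

For spanning trees we may assume that $K$ is large, since the problem is polynomially solvable for bounded $K$~\cite[Theorem~1]{KZ13}. Let $\theta_1$ and $\theta_2$ be the largest and the $(a+1)$st largest cost of an optimal tree $X^*$. We try all of the at most $(nK)^2$ possibilities for them. By~(\ref{chain}),
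$$\OPT\geq\theta_2/R+(\theta_1-\theta_2)/R^2.$$
Define the \emph{colour} of an edge as the set of scenarios in which its cost exceeds $\theta_2$. Delete every edge which has a cost above $\theta_1$ or a colour of size greater than $a$. The tree $X^*$ survives, and the union of its colours has at most $a$ members. It suffices to find a tree for which this union has at most $b$ members, because the value of such a tree is at most $\theta_2+(\theta_1-\theta_2)/R\leq R\cdot\OPT$.

If $\ln n>K^{1/3}$, then $K^a\leq n$, and we try all sets of $a$ scenarios. Otherwise we use the greedy rule for minimum label spanning trees~\cite{KW98}, counting colours as in~\cite[Theorem~3.1]{GLRZ26}. Starting with no edges, we repeatedly add the colour class which most reduces the number $\kappa$ of components. The current components can be joined by $\kappa-1$ edges of $X^*$, and these have at most $2^a$ different colours. So each step multiplies $\kappa-1$ by at most $1-2^{-a}$, and the graph is connected after at most $2^a\ln n+1$ steps. The union of the chosen colours has at most $a(2^aK^{1/3}+1)\leq b$ members.
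\end{proof}

\section{Summary}

For bottleneck paths, cuts and assignments, the approximability of the OWA criterion is governed by the single quantity $H(\pmb w,\rho)$, and the border lies at $H=\Theta(\log K)$. Table~\ref{tabsum} collects the consequences. The upper bounds hold for every bottleneck problem whose feasibility problem is polynomially solvable. Both the algorithm and the reduction are randomized, and it would be useful to have deterministic versions. The main remaining question is to find the counterpart of $H$ for spanning trees, which by Theorem~\ref{thmtree} must be a different quantity.

\begin{table}[ht]
\centering
\small
\caption{Best polynomial-time ratios for \textsc{Bottleneck Path}, \textsc{Cut} and \textsc{Assignment} under Hypothesis~(C). Constants in the last column are thresholds.}\label{tabsum}
\medskip
\begin{tabular}{l|l|l}
\hline
Weights & Ratio $1/w_1$ of~\cite{KZ13} & Best ratio\\\hline
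$w_j\propto2^{-j}$ & $2-o(1)$ & $1$\\
$w_j\propto j^{-2}$ & $\pi^2/6-o(1)$ & $1$\\
$w_j\propto1/j$ & $\Theta(\log K)$ & $\Theta(\log K)$\\
quantifier $Q$ with $Q(0^+)>0$ & $1/Q(0^+)-o(1)$ & $Q(1^-)/Q(0^+)$\\
$\alpha\max+\beta\min+(1-\alpha-\beta)\,$average & $1/\alpha-o(1)$ & $(1-\beta)/\alpha$\\
$1/3$ at $1$, $\lceil K^a\rceil$, $K-\lceil K^b\rceil$ & $3$ & $2$ if $a+b\leq1$, else $3$\\
mean of the $\ell$ largest costs & $\ell$ & $\Theta(\ell\log(eK/\ell)/\log K)$\\\hline
\end{tabular}
\end{table}

\end{document}
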